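# Worst-case overshoot of higher-order algorithms for minimizing convex composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general composite higher-order method (GCHO) of Nabou and Necoara has an $\mathcal O(k^{-p})$ rate on convex problems. The constant in this rate involves the radius of a level set, rather than the initial distance to the solutions. We determine how much larger than the initial distance this radius must be. In dimension $n\ge2$, for surrogates of order $p$ with large condition number $\kappa$, the worst-case ratio is $\exp(\Theta_n(\kappa^{2^{n-2}/(p+1)}))$. This holds both for the distance reached by the iterates and for the radius in the rate. For $\kappa=1$ the iterates never move away from a minimizer, whereas for every $\kappa>1$ the ratio is triply exponential in $n$. The triple exponential also occurs for regularized Taylor surrogates, of any order and with any fixed regularization, on a convex maximum of smooth functions.

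## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n} f(x):=g(F(x))+h(x),\tag{1}$$

where $F=(F_1,\dots,F_m)$ and $g$ is convex and nondecreasing. Given $\bar x$, the multiproximal method of Bolte, Chen and Pauwels [3] computes

$$x^+=\arg\min_x\ g\Big(F(\bar x)+\nabla F(\bar x)(x-\bar x)+\frac L2\|x-\bar x\|^2\Big)+h(x).$$

When $h$ and all the $F_i$ are convex, such a step does not increase the distance to any minimizer. Doikov and Nesterov [10] use regularized Taylor polynomials of order $p$, again for convex $F_i$. Nabou and Necoara [12] allow any surrogate whose error lies between $R_p^e\|x-\bar x\|^{p+1}/(p+1)!$ and $L_p^e\|x-\bar x\|^{p+1}/(p+1)!$. In their convex analysis only $f$ has to be convex, not its components. For the resulting algorithm, GCHO, they prove [12, Theorem 4]

$$f(x_k)-f^*\le \frac{(p+1)^p\,g(L_p^e)\,R_0^{p+1}}{p!\,k^p}.\tag{2}$$

Here $R_0$ bounds the distance from the iterates to a minimizer. As for the basic tensor method [13], it is obtained by assuming that the level sets are bounded. Thus (2) gives no guarantee in terms of the initial distance $D_0=\operatorname{dist}(x_0,\arg\min f)$.

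The usual tools for controlling the iterates need additional structure. Quasi-Fejér arguments require summable changes of the metric [7], and Kurdyka–Łojasiewicz arguments [5] do not cover all convex functions [4]. Exact proximal and proximal gradient sequences are self-contracted, so their length is at most a dimensional constant times $D_0$ [2, 8, 11]. This theory extends to other fixed norms [15], and to $\lambda$-curves with $\lambda<1/n$ [9]. The geometry of a GCHO step, however, may change at every iteration. *How far from the solutions can GCHO go, and at what price can $R_0$ be replaced by $D_0$ in (2)?* We answer both questions.

**Contributions.** The relevant parameters are

$$\kappa=\frac{g(L_p^e)}{-g(-R_p^e)},\qquad \omega=\kappa^{1/(p+1)}.$$

We prove that $R_0=D_0\exp\big((900n^{5/2}\omega)^{2^{n-2}}\big)$ is always admissible in (2), with no assumption on the level sets. We then construct problems showing that both the exponential and the exponent $2^{n-2}$ are necessary. To our knowledge, the order of this worst case has not been determined before.

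The phenomenon does not require artificial or badly conditioned surrogates. For every $p$ and every fixed regularization, the Taylor version of GCHO can move away by a factor that is triply exponential in $n$. In these examples $g=\max$, $h=0$, the objective is convex and piecewise affine, and every subproblem is strictly convex. Table 1 collects the results.

**Table 1.** Worst-case ratio $R_0/D_0$ for GCHO on convex problems in $\mathbb R^n$.

| surrogates | bound on the ratio | reference |
|---|---|---|
| arbitrary | at most $\exp\big((900n^{5/2}\omega)^{2^{n-2}}\big)$ | Theorem 1 |
| variable metric, $\omega\ge900$ | at least $\exp\big((\omega/900)^{2^{n-2}}\big)$ | Theorem 2 |
| variable metric, any $\kappa>1$ | at least $\exp\big(2^{2^{n-O(1)}}\big)$ | Theorem 2 |
| Taylor, any $M_p>L_p$ | at least $\exp\big(2^{2^{n-O(1)}}\big)$ | Theorem 3 |

Three ideas come from earlier work. Proximal steps are viewed as projections onto level sets in [8]. Progress is measured through support functions in the mean-width argument of [11]. Convex counterexamples with prescribed level sets and rapidly decreasing slopes are built in [4, 6].

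## 2 Notations and preliminaries

Throughout, $n\ge2$ and $p\ge1$ are integers, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_B=\langle Bx,x\rangle^{1/2}$ for $B\succ0$. The Taylor polynomial of order $p$ of $\phi$ at $x$ is $T_p^\phi(\cdot\,;x)$. If $D^p\phi$ is $L_p$-Lipschitz, then

$$|\phi(y)-T_p^\phi(y;x)|\le \frac{L_p}{(p+1)!}\|y-x\|^{p+1}.$$

We use the result of [14] that the $p$th derivative of $\|\cdot\|_B^{p+1}/(p+1)!$ is $1$-Lipschitz with respect to $\|\cdot\|_B$. Inequalities between vectors are componentwise.

Suppose that $g:\mathbb R^m\to\mathbb R$ is convex and $g(\alpha z)\le\alpha g(z)$ for all $\alpha\ge1$. Then, as observed in [10],

$$g(z+tz')\le g(z)+t\,g(z')\qquad\forall t\ge0.\tag{3}$$

Indeed, for $0<\varepsilon\le\min(1,t)$ we have $g((1-\varepsilon)z+tz')\le(1-\varepsilon)g(z)+t\,g(z')$, and we let $\varepsilon\to0$.

## 3 The GCHO algorithm and its worst case

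We work in the convex setting of [12], without bounded level sets.

**Assumption 1.**

1. The function $g:\mathbb R^m\to\mathbb R$ is convex and nondecreasing, and $g(\alpha z)\le\alpha g(z)$ for $\alpha\ge1$.
2. The function $f$ is proper, closed and convex, and attains its minimum $f^*$.

**Definition 1** ([12]). A function $s_i(\cdot\,;x)$ is a *surrogate of order $p$* of $F_i$ at $x$, with constants $0<R_p^e(i)\le L_p^e(i)$, if the error $e_i(y;x)=s_i(y;x)-F_i(y)$ has the following properties:

- its $p$th derivative in $y$ is $L_p^e(i)$-Lipschitz;
- its derivatives of orders $0,\dots,p$ vanish at $y=x$;
- $e_i(y;x)\ge R_p^e(i)\|y-x\|^{p+1}/(p+1)!$.

Collecting the components into vectors, we get for $x,y\in\operatorname{dom}f$

$$\frac{R_p^e}{(p+1)!}\|y-x\|^{p+1}\le s(y;x)-F(y)\le\frac{L_p^e}{(p+1)!}\|y-x\|^{p+1}.\tag{4}$$

As in [12], we assume $g(-R_p^e)<0$. Since $0\le g(0)\le g(-R_p^e)+g(L_p^e)$, we have $\kappa\ge1$.

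**Example 1** (Taylor surrogates). If $D^pF_i$ is $L_p$-Lipschitz and $M_p>L_p$, take

$$s_i(y;x)=T_p^{F_i}(y;x)+\frac{M_p}{(p+1)!}\|y-x\|^{p+1}.$$

The constants are $M_p-L_p$ and $M_p+L_p$. For $g=\max$, this gives $\kappa=(M_p+L_p)/(M_p-L_p)$.

**Example 2** (variable metric surrogates). If $I\preceq B(x)\preceq\omega^2I$, take

$$s_i(y;x)=F_i(y)+\frac1{(p+1)!}\|y-x\|_{B(x)}^{p+1}.$$

The constants are $1$ and $\omega^{p+1}$. For $g=\max$, this gives $\kappa=\omega^{p+1}$.

> **Algorithm GCHO** (convex case). Given $x_0\in\operatorname{dom}f$, for $k\ge0$:
> 1. Build a surrogate $s(\cdot\,;x_k)$ of $F$.
> 2. Choose $x_{k+1}\in\arg\min_y\ g(s(y;x_k))+h(y)$.

**Definition 2.** A run of GCHO with $D_0>0$ *overshoots by $E$* if there are $j,k\ge1$ such that

$$\|x_j-x_0\|\ge ED_0\qquad\text{and}\qquad f(x_k)-f^*\ge\frac{g(L_p^e)\,(ED_0)^{p+1}}{p!\,k^p}.$$

### 3.1 Upper bound

Let $C_k=\{y:f(y)\le f(x_k)\}$.

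**Lemma 1.** *For all $k\ge0$ and $y\in\operatorname{dom}f$,*

$$f(x_{k+1})-\frac{g(-R_p^e)}{(p+1)!}\|x_{k+1}-x_k\|^{p+1}\le f(y)+\frac{g(L_p^e)}{(p+1)!}\|y-x_k\|^{p+1}.\tag{5}$$

*Consequently, $C_{k+1}\subseteq C_k$ and*

$$\|x_{k+1}-x_k\|\le\omega\operatorname{dist}(x_k,C_{k+1}).\tag{6}$$

*Proof.* By (3), (4) and the monotonicity of $g$, the left side of (5) is at most $g(s(x_{k+1};x_k))+h(x_{k+1})$. Likewise, the right side is at least $g(s(y;x_k))+h(y)$. Hence (5) follows from the choice of $x_{k+1}$. For the consequences, take $y=x_k$ and then $y\in C_{k+1}$. ∎

If $\kappa=1$, then (6) says that $x_{k+1}$ is the projection of $x_k$ onto $C_{k+1}$. In that case $R_0=D_0$ is admissible.

For general $\kappa$, we rescale the iterates by the length already travelled. We may assume $D_0>0$, since otherwise (6) shows that the method does not move. Place the origin at the minimizer nearest to $x_0$, and fix $N$. For $k\le N$ define

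$$\rho_k=D_0+\sum_{j<k}\|x_{j+1}-x_j\|,\qquad t_k=\log\rho_k,$$

$$z_k=\frac{x_k}{\sqrt n\,\rho_k},\qquad H_k(v)=\sup_{y\in C_k}\frac{\langle v,y\rangle}{\sqrt n\,\rho_k}.$$

The functions $H_k$ are convex and may take the value $+\infty$. For $j\le k$ we have

$$\|z_k\|_1\le1,\qquad\|z_k-z_j\|_1\le2(t_k-t_j),\tag{7}$$

$$\max\{0,\langle v,z_k\rangle\}\le H_k(v)\le \mathrm e^{t_j-t_k}H_j(v).\tag{8}$$

Here (8) holds because $0,x_k\in C_k\subseteq C_j$. For (7), note that $\|x_k\|\le\rho_k$ and

$$\Big\|\frac{x_{k+1}}{\rho_{k+1}}-\frac{x_k}{\rho_k}\Big\|\le2\Big(1-\frac{\rho_k}{\rho_{k+1}}\Big)\le2(t_{k+1}-t_k).$$

**Definition 3.** A *chain* consists of indices $k_1<\dots<k_q<k_{q+1}=N$, normals $v_1,\dots,v_q\in[-1,1]^n$, and numbers $d_1,\dots,d_q\ge0$ such that

$$\langle v_i,z_{k_i}\rangle-H_{k_{i+1}}(v_i)\ge d_i,\qquad i=1,\dots,q.\tag{9}$$

Its *depth* is $\sum_i d_i$ and its *length* is $\sum_{i<q}\|z_{k_{i+1}}-z_{k_i}\|_1$. It has *rank at most $s$* if its normals agree outside a set of $s$ coordinates, which we call free.

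By (8), deleting elements of a chain leaves a chain. In the next two proofs we write $z_i,t_i,H_i$ for $z_{k_i},t_{k_i},H_{k_i}$. The first lemma lowers the rank by mixing neighbouring normals.

**Lemma 2.** *Consider a chain of depth $S$, length at most $\Lambda$ and rank at most $s$, where $s\ge1$. Suppose that each free coordinate stays in an interval of length $\Delta$. Then for every $\eta>0$ there is a chain of rank at most $s-1$ whose depth $S'$ satisfies*

$$S\le4\eta\Lambda+\Big(1+\frac{4s\Delta}{\eta}\Big)S'.$$

*Its indices are among the original ones, and its normals lie in the convex hull of the original normals.*

*Proof.* Split $\{1,\dots,q\}$ into consecutive windows $I=[a,b)$. Here $b$ is the first index after $a$ with $\|v_b-v_a\|_\infty>\eta$, and $b=q+1$ if there is none. Two normals in the same window differ by at most $2\eta$. Put

$$S_I=\sum_{i\in I}d_i,\qquad\Lambda_I=\sum_{i\in I,\ i<q}\|z_i-z_{i+1}\|_1,\qquad G_I=S_I-4\eta\Lambda_I .$$

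Then $\sum_I G_I\ge S-4\eta\Lambda$. By (8) and (9), $\langle v_i,z_i-z_{i+1}\rangle\ge d_i$ for $i<q$. Telescoping from $z_a$ to $z_{b-1}$ and applying (9) at $b-1$, we obtain

$$\langle v_{b-1},z_a\rangle-H_b(v_{b-1})\ge S_I-2\eta\Lambda_I.\tag{10}$$

In particular, if the last window has $G_I>0$, it gives a one-element chain of depth $G_I$.

Now let $I$ be any other window with $G_I>0$. Consider the concave function $\psi(u)=\langle u,z_a\rangle-H_{b+1}(u)$. From (8), (9) and (10),

$$\psi(v_a)\ge0,\qquad\psi(v_{b-1})\ge S_I-2\eta\Lambda_I,$$

$$\psi(v_b)\ge\langle v_b,z_a-z_b\rangle\ge S_I-\big(2\eta+\|v_b-v_{b-1}\|_\infty\big)\Lambda_I.$$

Choose $u\in[v_{b-1},v_b]$ with $\|u-v_a\|_\infty=\eta$. Since $\|u-v_{b-1}\|_\infty\le2\eta$, concavity gives $\psi(u)\ge G_I$. By concavity again,

$$\psi\big(v_a+\tau(u-v_a)\big)\ge\tau G_I\qquad\forall\tau\in[0,1].\tag{11}$$

Assign to $I$ a free coordinate in which $u$ and $v_a$ differ by exactly $\eta$.

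Fix a free coordinate, a parity and a number $w$. Consider the windows that are assigned to this coordinate and whose position in the list has this parity. Keep those for which the coordinate takes the value $w$ on $[v_a,u]$, say at $\tau=\tau_I(w)$.

Each kept window supplies the index $a$, the normal $v_a+\tau_I(w)(u-v_a)$, and the number $\tau_I(w)G_I$. The next window of the same parity starts at $b+1$ or later. Hence, by (11), these data form a chain of rank at most $s-1$.

We have $\int\tau_I(w)\,dw=\eta/2$. Averaging over the $2s$ choices of coordinate and parity, and over $w$, we find a chain of depth at least $\frac{\eta}{4s\Delta}\sum\max(G_I,0)$, where the sum omits the last window. Let $S'$ be the larger of this depth and the depth supplied by the last window. The inequality follows. ∎

For a suitable $\eta$, each use of Lemma 2 squares the ratio of depth to length, up to a factor of order $s$. The exponential decay in (8) saves the last squaring.

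**Lemma 3.** *Every chain of rank at most one has depth at most $900$.*

*Proof.* Write $v_i=v(w_i)$, where $w_i\in[-1,1]$ is the free coordinate, and let $\ell_i(w)=\langle v(w),z_i\rangle$. By (7), the affine function $\ell_i$ is $1$-Lipschitz and at most $1$ on $[-1,1]$. Also $\ell_i(w_i)\ge0$.

*Step 1: a local estimate.* Take a subchain whose times lie in an interval of length $1$. Suppose that its $w_i$ lie in an interval $P$ of length at most $\Delta$, and that its $\ell_i$ are at most $\beta$ on $P$.

A chain on these indices with a constant normal $v(w)$, $w\in P$, has depth at most $\beta$. This follows by telescoping (9) and using $H_N\ge0$. Lemma 2, with $\Lambda=2$, therefore bounds the depth of the subchain by

$$\inf_{\eta>0}\Big(8\eta+\beta+\frac{4\Delta\beta}\eta\Big)\le\beta+12\sqrt{\Delta\beta}.\tag{12}$$

*Step 2: decay.* Split the whole chain into consecutive groups. Group $j$ starts at the first unused index $a_j$ and contains all unused indices $i$ with $t_i<t_{a_j}+1$.

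Let $W_j$ be the smallest interval containing the $w_i$ of groups $1,\dots,j$. Put $\Delta_1=|W_1|$ and $\Delta_j=|W_j|-|W_{j-1}|$, so that $\sum_j\Delta_j\le2$. Define

$$\beta_j=\max\{\ell_i(w): i\text{ in group }j,\ w\in W_j\}\in[0,1],\qquad\gamma_j=\max_{j'\le j}\mathrm e^{j'-j}\beta_{j'}.$$

We claim that

$$\ell_i\le \mathrm e^{j+1-l}\gamma_j\quad\text{on }W_j,\qquad\text{for }i\text{ in group }l\ge j.\tag{13}$$

This is clear for $l=j$. For $l>j$, it suffices to check it at $w_{i'}$, where $i'$ belongs to a group $j'\le j$. By (8) and (9),

$$\ell_i(w_{i'})\le H_{a_l}(v_{i'})\le \mathrm e^{j'+1-l}H_{a_{j'+1}}(v_{i'})\le \mathrm e^{j'+1-l}\beta_{j'},$$

which proves the claim.

Every point of $W_l$ is within $\Delta_{l-1}+\Delta_l$ of $W_{l-2}$. Hence (13) gives

$$\beta_l\le \mathrm e^{-1}\gamma_{l-2}+\Delta_{l-1}+\Delta_l\qquad\forall l\ge3.$$

With $\Gamma=\sum_j\gamma_j$, we get $\sum_j\beta_j\le6+\Gamma/\mathrm e$. On the other hand, $\Gamma\le\frac{\mathrm e}{\mathrm e-1}\sum_j\beta_j$. Therefore $\Gamma\le6\mathrm e/(\mathrm e-2)<23$.

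*Step 3: summation.* Set $W_0=\emptyset$. The set $W_j\setminus W_{j-1}$ is covered by two subintervals of $W_j$, each of length at most $\Delta_j$. Apply (12) and (13) to each of these intervals and each group $l\ge j$. Summing the geometric series and using Cauchy–Schwarz, the total depth is at most

$$2\sum_j\sum_{l\ge j}\Big(\mathrm e^{j+1-l}\gamma_j+12\sqrt{\mathrm e^{j+1-l}\gamma_j\Delta_j}\Big)\le2\big(4.31\,\Gamma+12\cdot4.2\sqrt{2\Gamma}\big)<900.\qquad∎$$

**Theorem 1.** *Let Assumption 1 hold, and put $E=\exp\big((900n^{5/2}\omega)^{2^{n-2}}\big)$. Then the iterates of GCHO satisfy*

$$D_0+\sum_{k\ge0}\|x_{k+1}-x_k\|\le ED_0,$$

*and (2) holds with $R_0=ED_0$.*

*Proof.* Let $T=t_N-t_0$. For every $k<N$ with $x_{k+1}\ne x_k$, separation and (6) give a vector $v_k$ with $\|v_k\|_\infty=1$ and

$$\langle v_k,x_k-y\rangle\ge\|x_{k+1}-x_k\|/\omega\qquad\forall y\in C_{k+1}.$$

Since $0\in C_{k+1}$ and $\rho_{k+1}\ge\rho_k$, it follows that

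$$\langle v_k,z_k\rangle-H_{k+1}(v_k)\ge\frac{\|x_{k+1}-x_k\|}{\sqrt n\,\omega\rho_k}\ge\frac{t_{k+1}-t_k}{\sqrt n\,\omega}.$$

We thus have a chain of depth at least $T/(\sqrt n\,\omega)$. Its normals lie on the $2n$ facets of the cube. Keeping the best facet gives a chain of rank at most $n-1$ and depth at least $T/(2n^{3/2}\omega)$.

By (7), all chains have length at most $2T$. Suppose that a chain has depth at least $\sigma T$, with $0<\sigma\le1$. Lemma 2, with $\Delta=2$ and $\eta=\sigma/16$, lowers its rank by one and leaves depth at least $\sigma^2T/(288n)$. In other words, the quantity $\sigma/(288n)$ is squared.

After $n-2$ such reductions the rank is at most one, and Lemma 3 gives

$$288n\,(576n^{5/2}\omega)^{-2^{n-2}}\,T\le900.$$

Since $n\ge2$, this implies $T\le\log E$. As $N$ is arbitrary, the first statement follows. In particular, $\|x_k\|\le R_0:=ED_0$ for all $k$.

The rate now follows by the usual argument [12, 13]. In (5), take $y=(1-\alpha)x_k$ with $\alpha=(p+1)/(k+p+1)$. With $A_k=k(k+1)\cdots(k+p)$, convexity gives

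$$A_{k+1}\big(f(x_{k+1})-f^*\big)\le A_k\big(f(x_k)-f^*\big)+\frac{(p+1)^{p}g(L_p^e)R_0^{p+1}}{p!}.$$

Summing over $k$ and using $A_k\ge k^{p+1}$ proves (2). ∎

### 3.2 Descent paths that move far away

The lower bounds start from a bounded path that takes very many steps per unit of descent.

**Lemma 4.** *Let $n_0,Z_0\ge1$ and $J\ge0$ be integers, and let $\xi\ge24/n_0$. In $\mathbb R^{n_0+J}$ there exist a unit vector $\mathbf a$, points $X_0=0,X_1,\dots,X_N=-Z\mathbf a$ with $Z\ge Z_0$, and vectors $v_0,\dots,v_{N-1}$ such that*

$$\langle v_k,\mathbf a\rangle=\langle v_k,X_k-X_{k+1}\rangle=1,\qquad\langle v_k,X_j-X_{k+1}\rangle\le0\quad\forall j>k.\tag{14}$$

*Moreover,*

$$\|v_k\|\le\sqrt{n_0+1},\qquad\|X_{k+1}-X_k\|\le n_0^{-1/2}+\sqrt2\,\xi,\qquad\|X_k\|\le2^{1+J/2}Z,$$

$$\xi N/Z\ge24\cdot2^J(\xi n_0/24)^{2^J}.$$

*Proof.* See the Appendix. ∎

We place this path in a cross-section of a cone and let each step also move away from the apex.

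**Lemma 5.** *Let $n_0,J,\xi$ be as in Lemma 4 and $n=n_0+J+1$. Put*

$$c=\frac1{(1+1/n_0)(1+2.5\,\xi\sqrt{n_0})},\qquad\Theta=\frac{6\cdot2^{J/2}}{\sqrt{n_0+1}}\Big(\frac{\xi n_0}{24}\Big)^{2^J}.$$

*There exist distinct points $Y_0,\dots,Y_{N+1}\in\mathbb R^n$ and unit vectors $V_0,\dots,V_N$ such that:*

1. *$\langle V_k,Y_j-Y_{k+1}\rangle<0$ for all $j>k+1$;*
2. *the angle $\theta_k$ between $V_k$ and $Y_k-Y_{k+1}$ satisfies $\cos\theta_k\ge c$;*
3. *both $\|Y_N-Y_0\|$ and $\|Y_N-Y_{N+1}\|$ are at least $(\mathrm e^\Theta-1)\|Y_{N+1}-Y_0\|$.*

*Proof.* Apply Lemma 4 with $Z_0\ge\max(2,\xi)$. Put

$$\varrho=2^{1+J/2}Z,\qquad A=\sqrt{n_0}\,\varrho,\qquad\alpha=\frac{\xi}{\sqrt{n_0+1}\,\varrho}\le1.$$

Define

$$Y_k=(1+\alpha)^k(X_k,A)\quad(k\le N),\qquad V_k=\big(v_k,-\langle v_k,X_{k+1}\rangle/A\big)\quad(k<N),$$

and complete the path with $Y_{N+1}=(X_N-\mathbf a,A)$ and $V_N=Y_N-Y_{N+1}$. We normalize the $V_k$ at the end.

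For $k<N$ and $j\le N$,

$$\langle V_k,Y_j\rangle=(1+\alpha)^j\langle v_k,X_j-X_{k+1}\rangle .$$

Also $\langle V_k,Y_{N+1}\rangle\le-1$. This gives property 1 with weak inequalities, and $\langle V_k,Y_k-Y_{k+1}\rangle=(1+\alpha)^k$.

Next, $\|V_k\|\le(n_0+1)/\sqrt{n_0}$ and

$$\frac{\|Y_{k+1}-Y_k\|}{(1+\alpha)^k}\le\|X_{k+1}-X_k\|+\alpha\|(X_{k+1},A)\|\le n_0^{-1/2}+(1+\sqrt2)\xi .$$

Hence $\cos\theta_k>c$ for $k<N$. For the last edge, $\theta_N=0$.

Now replace $X_k$ by $X_k-k\varepsilon\mathbf a$ in the definitions of the $Y_k$ and $V_k$, with $0<\varepsilon\le1/N$ small. By (14), property 1 becomes strict. Property 2 persists by continuity, and the two properties imply that the points are distinct.

Finally, $\|Y_{N+1}-Y_0\|\le Z+2\le A$. The last coordinate of $Y_N$ exceeds those of $Y_0$ and $Y_{N+1}$ by $((1+\alpha)^N-1)A$. By Lemma 4, $N\log(1+\alpha)\ge N\alpha/2\ge\Theta$. This proves property 3. ∎

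We will use two choices of the parameters.

**(A) Large $\omega$.** For $\omega\ge900$, take $n_0=1$, $J=n-2$ and $\xi=\omega/11$. Then $c=1/(2+5\xi)\ge2/\omega$. With $U=(\omega/900)^{2^{n-2}}$, we have $U\ge\omega/900\ge1$ and $\Theta\ge12U$. Therefore

$$\frac{\mathrm e^\Theta-1}{2\omega}\ge\frac{\mathrm e^{12U}}{3600\,U}\ge \mathrm e^{U}.$$

**(B) Small angles.** Fix $c_0<1$ and $\omega\ge1$, and take $\xi=48/n_0$. Then $c\to1$ as $n_0\to\infty$, so we can fix $n_0$ with $c\ge c_0$. For large $J$ we have $\Theta\ge6\cdot2^{2^J}$. Hence there is $n_1=n_1(c_0,\omega)$ such that

$$\frac{\mathrm e^\Theta-1}{2\omega}\ge\exp\big(2^{2^{n-n_1}}\big)\qquad\forall n\ge n_1.$$

### 3.3 Lower bounds for general surrogates

We first turn the path of Lemma 5 into an objective function. Given slopes $\lambda_0,\dots,\lambda_N>0$, set $\phi_{N+1}=0$ and

$$\phi_k=\phi_{k+1}+\lambda_k\langle V_k,Y_k-Y_{k+1}\rangle,\qquad F_k(x)=\phi_{k+1}+\lambda_k\langle V_k,x-Y_{k+1}\rangle .$$

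Let $F_{N+1}\equiv0$ and $f=\max_{0\le k\le N+1}F_k$.

**Lemma 6.** *If all the ratios $\lambda_{k+1}/\lambda_k$ are small enough, then $f=F_k$ on $[Y_k,Y_{k+1}]$ for every $k\le N$, and $f^*=f(Y_{N+1})=0$.*

*Proof.* It suffices to show that $F_k(Y_j)\le\phi_j$ for all $j,k$. This is clear for $k=N+1$, and equality holds for $j=k$ and $j=k+1$.

For $j>k+1$, property 1 shows that $F_k(Y_j)$ is a negative multiple of $\lambda_k$ plus $\mathcal O(\lambda_{k+1})$. It is therefore negative.

For $j<k$, we have $F_k(Y_j)=\mathcal O(\lambda_{j+1})$, while $\phi_j$ is at least a positive multiple of $\lambda_j$. All the constants depend only on the path. ∎

Let $u_k$ be the unit direction from $Y_k$ to $Y_{k+1}$. Divide this edge into an even number $K_k$ of steps of equal length $\delta_k$. The division points in $[Y_k,Y_{k+1})$ will be called the *nodes of edge $k$*.

In both constructions below, $\lambda_k/\delta_k^p$ is a positive number that does not depend on $K_0,\dots,K_N$. We can therefore choose these integers successively, so large that Lemma 6 applies and $\delta_0\ge\dots\ge\delta_N$.

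**Lemma 7.** *Suppose that GCHO, applied to this $f$ from $x_0=Y_0$, visits the nodes in order. If $\lambda_N\cos\theta_N\ge-g(-R_p^e)\,\delta_N^p/p!$, then the run overshoots by $(\mathrm e^\Theta-1)/(2\omega)$.*

*Proof.* We have $0<D_0\le\|Y_{N+1}-Y_0\|$, and $Y_N$ is an iterate. So the first inequality of Definition 2 follows from Lemma 5.

Let $\Lambda=\|Y_N-Y_{N+1}\|=K_N\delta_N$. The midpoint of the last edge is an iterate $x_k$ with $k\ge K_N/2$. Thus

$$k^p\big(f(x_k)-f^*\big)\ge\Big(\frac{K_N}2\Big)^p\,\frac{-g(-R_p^e)\,\delta_N^p}{p!}\,\frac\Lambda2=\frac{g(L_p^e)}{p!}\Big(\frac\Lambda{2\omega}\Big)^{p+1}.$$

Since $\Lambda\ge(\mathrm e^\Theta-1)D_0$, the second inequality follows. ∎

**Theorem 2.** *Let $p\ge1$, $\kappa>1$ and $\omega=\kappa^{1/(p+1)}$. Consider problems with $g=\max$, $h=0$, affine components and the surrogates of Example 2.*

1. *If $\omega\ge900$, then in every dimension $n\ge2$ some run overshoots by $\exp\big((\omega/900)^{2^{n-2}}\big)$.*
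2. *There is $n_1=n_1(\omega)$ such that in every dimension $n\ge n_1$ some run overshoots by $\exp\big(2^{2^{n-n_1}}\big)$.*

*Proof.* Use choice (A) for the first statement, and choice (B) with $c_0=2\omega/(1+\omega^2)$ for the second. In both cases $\cos\theta_k\ge2\omega/(1+\omega^2)$. Hence $\cos\theta_k=2\omega_k/(1+\omega_k^2)$ for some $\omega_k\in[1,\omega]$.

There are then orthonormal vectors $b_1,b_2$ such that $u_k$ and $-V_k$ are positive multiples of $\omega_kb_1+b_2$ and $b_1+\omega_kb_2$, respectively. The matrix $B_k=I+(\omega_k^2-1)b_2b_2^T$ satisfies $I\preceq B_k\preceq\omega^2I$, and $B_ku_k$ is a positive multiple of $-V_k$. Define $\lambda_k>0$ by

$$\lambda_kV_k+\frac{\delta_k^p}{p!}\|u_k\|_{B_k}^{p-1}B_ku_k=0.\tag{15}$$

Set $B(x)=B_k$ at the nodes of edge $k$, and $B(x)=I$ elsewhere. At a node $x$ of edge $k$, the subproblem is

$$\min_y\ f(y)+\frac1{(p+1)!}\|y-x\|_{B_k}^{p+1},$$

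which is strictly convex. By Lemma 6, $\lambda_kV_k\in\partial f(x+\delta_ku_k)$. Thus (15) shows that its solution is $x+\delta_ku_k$.

Taking the inner product of (15) with $u_k$ gives $\lambda_k\cos\theta_k\ge\delta_k^p/p!$. Lemma 7 completes the proof. ∎

Theorems 1 and 2 show that, for fixed $n$ and $\omega\ge900$, the logarithm of the worst ratio has exact order $\omega^{2^{n-2}}$. For fixed $\kappa>1$, the worst ratio $\mathcal E$ satisfies

$$n-\mathcal O(1)\le\log_2\log\log\mathcal E\le n+\mathcal O(\log\log n).$$

### 3.4 Lower bound for Taylor surrogates

For affine components, Example 1 gives the exact proximal method, which never moves away from a minimizer. We now add smooth components that leave $f$ unchanged but whose Taylor polynomials deflect every step slightly. By choice (B), an arbitrarily small fixed deflection is enough.

**Theorem 3.** *Let $p\ge1$ and $0<L_p<M_p$. There is $n_1$, depending only on $p$ and $M_p/L_p$, such that for every $n\ge n_1$ there is a problem with $g=\max$ and $h=0$ having the following properties:*

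1. *The components are $C^\infty$, with $L_p$-Lipschitz $p$th derivatives, and $f$ is convex and piecewise affine.*
2. *GCHO with the surrogates of Example 1 overshoots by $\exp\big(2^{2^{n-n_1}}\big)$.*
3. *Every subproblem along this run is strictly convex.*

*Proof.* Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/16,\infty)$. For $\|\zeta\|\le3$, let

$$\chi_\zeta(y)=\chi_0(\|y\|^2)\,(1-\langle\zeta,y\rangle).$$

This function is nonnegative, is affine near $0$, and vanishes for $\|y\|\ge1/4$. Restricting it to lines shows that $\|D^{p+1}\chi_\zeta\|\le c_p$, where $c_p$ does not depend on $\zeta$ or $n$.

Choose $\varepsilon\in(0,1]$ with $c_p\varepsilon M_p/p!\le L_p$. Use choice (B), with $c_0=(1+\varepsilon^2)^{-1/2}$, so that $\tan\theta_k\le\varepsilon$ and $\cos\theta_k\ge1/\sqrt2$. Define

$$\mu_k=\frac{M_p\delta_k^p}{p!},\qquad\lambda_k=\frac{(1+\varepsilon)\mu_k}{\cos\theta_k},\qquad\zeta_k=-\frac{\lambda_kV_k+\mu_ku_k}{\varepsilon\mu_k}.$$

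Then $\langle\zeta_k,u_k\rangle=1$. The part of $\zeta_k$ orthogonal to $u_k$ has norm $(1+\varepsilon)\tan\theta_k/\varepsilon\le2$. Hence $\|\zeta_k\|\le3$.

To the affine components $F_0,\dots,F_{N+1}$ we add, for $k=0,\dots,N$, the component

$$\widetilde F_k(y)=F_k(y)-\varepsilon\mu_k\delta_k\sum_{x\text{ node of edge }k}\chi_{\zeta_k}\Big(\frac{y-x}{\delta_k}\Big).$$

Since $\widetilde F_k\le F_k$, the maximum of all the components is still $f$. The terms of the sum have disjoint supports, so

$$\|D^{p+1}\widetilde F_k\|\le c_p\varepsilon\mu_k\delta_k^{-p}\le L_p.$$

This proves the first statement.

Let $x$ be a node of edge $k$, and let $x'$ be a node of a later edge or the point $Y_{N+1}$. By Lemma 5,

$$\|x-x'\|\ge\langle V_k,x-x'\rangle\ge\delta_k/\sqrt2.$$

The $\delta_k$ are nonincreasing. It follows that near a node of edge $k$ we have $\widetilde F_l=F_l$ for every $l\ne k$. Near $Y_{N+1}$ this holds for every $l$.

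Consequently, all Taylor polynomials at a node $x$ of edge $k$ are affine, and the subproblem is

$$\min_y\ \max\big\{f(y),\ F_k(y)-\varepsilon\mu_k\delta_k+\varepsilon\mu_k\langle\zeta_k,y-x\rangle\big\}+\frac{M_p}{(p+1)!}\|y-x\|^{p+1}.$$

It is strictly convex, as is the subproblem at the final point $Y_{N+1}$.

At $y=x+\delta_ku_k$, both entries of the maximum equal $F_k(y)$. The gradient of the second entry is

$$\lambda_kV_k+\varepsilon\mu_k\zeta_k=-\mu_ku_k,$$

and the gradient of the regularizer is $\mu_ku_k$. Hence this point is the unique solution, and GCHO visits the nodes in order.

Finally, $\lambda_k\cos\theta_k\ge M_p\delta_k^p/p!\ge-g(-R_p^e)\,\delta_k^p/p!$. Lemma 7 proves the second statement. ∎

**Remark 1.** Adding affine components $\pm x^{(i)}-C$, with $C$ large, makes the level sets bounded and does not change any of these runs. Thus the lower bounds hold under the hypotheses of [12, Theorem 4].

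**Remark 2.** The length bound in Theorem 1 uses only (6) and the fact that the $C_k$ are nested closed convex sets with a common point. It therefore applies to chasing nested convex bodies [1]. For a player allowed to move up to $\omega$ times the distance to the next body, Theorems 1 and 2 show that the worst competitive ratio is $\exp(\Theta_n(\omega^{2^{n-2}}))$ for large $\omega$.

**Remark 3.** Theorem 3 uses nonconvex components and makes no claim about Taylor surrogates of convex components. For Taylor surrogates it determines the growth in $n$, but not the dependence on $\kappa$. We also do not know whether the factor $n^{5/2}$ in Theorem 1 can be removed.

## 4 Appendix

*Proof of Lemma 4.* Call $(X_k,v_k)$ a *staircase* of height $Z$ if $X_0=0$, $X_N=-Z\mathbf a$, relation (14) holds, and

$$\langle v_k,X_j\rangle\le0,\qquad\|X_j\|\le2Z\qquad\forall j,k.\tag{16}$$

Its *efficiency* is $\nu=N/Z$.

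*Step 1: the initial staircase.* In $\mathbb R^{n_0}$, let $\mathbf a=(1,\dots,1)/\sqrt{n_0}$. Decrease the coordinates one after another, each by $Z_0$ steps of size $n_0^{-1/2}$. At each step, let $v_k$ be $\sqrt{n_0}$ times the corresponding coordinate vector. This is a staircase of height $Z_0$ and efficiency $\nu_0=n_0$.

*Step 2: a planar path.* Fix an integer $q\ge1$. Construct a lattice path $(i_k,l_k)$, $k=0,\dots,N'$, with unit steps, starting at $(0,0)$. First raise $l$ by $2q^2$. Then repeat the following $q^2$ times: increase $i$ to $q$, raise $l$ by $2$, decrease $i$ to $0$, and raise $l$ by $2$.

The path ends at $(0,6q^2)$ and has $N'=6q^2+2q^3$ steps. Put

$$P_k=(2q\,i_k,\ -i_k^2-l_k),\qquad w_k=i_k/q,\qquad Q_k=(w_k,1).$$

Then $\|P_k\|\le8q^2$ and

$$\langle Q_k,P_k-P_j\rangle=(i_k-i_j)^2+l_j-l_k.$$

Horizontal moves occur only at even values of $l$, and in a single direction at each such value. It follows that

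$$\langle Q_k,P_k-P_{k+1}\rangle=1,\qquad\langle Q_k,P_j\rangle\le\langle Q_k,P_{k+1}\rangle-1\quad\forall j\ge k+2.\tag{17}$$

If $i_j\ne0$, then $l_j\ge2q^2$. Therefore

$$\langle Q_k,P_j\rangle=2i_ki_j-i_j^2-l_j\le-1\qquad\forall j\ge1,\ \forall k.\tag{18}$$

*Step 3: adding one dimension.* Take a staircase in $\mathbb R^d$ with $N$ steps, height $Z$ and efficiency $\nu$. Embed the plane isometrically in $\mathbb R^d\times\mathbb R$ by $\iota(y_1,y_2)=(y_2\mathbf a,y_1)$.

We replace each edge of the planar path by a copy of the staircase. For $0\le k<N'$, $0\le i\le N$ and $\tau=i/N$, set

$$X_{k,i}=Z\,\iota\big((1-\tau)P_k+\tau P_{k+1}\big)+(X_i+\tau Z\mathbf a,\,0).$$

For $i<N$, set $v_{k,i}=(v_i,w_k)$. Since $X_{k,N}=X_{k+1,0}$, these points form a path from $0$ to $-6q^2Z(\mathbf a,0)$. With $\tau=j/N$, we have

$$\langle v_{k,i},X_{k',j}\rangle=Z\big\langle Q_k,(1-\tau)P_{k'}+\tau P_{k'+1}\big\rangle+\tau Z+\langle v_i,X_j\rangle.\tag{19}$$

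We check the staircase conditions.

- For $k'=k$, the right side of (19) equals $Z\langle Q_k,P_k\rangle+\langle v_i,X_j\rangle$. So (14) holds within each copy.
- For $k'>k$, by (16) and (17), it is at most $Z\langle Q_k,P_{k+1}\rangle=\langle v_{k,i},X_{k,N}\rangle$. So (14) also holds for later copies.
- For every $k'$, by (16) and (18), it is at most $0$.
- Finally, $\|X_{k,i}\|\le8q^2Z+3Z\le12q^2Z$.

We have obtained a staircase of height $6q^2Z$ and efficiency $\nu(1+q/3)$. By (17), its steps have the form

$$X_{k,i+1}-X_{k,i}=(X_{i+1}-X_i-w_ky\,\mathbf a,\ y),\qquad|y|\le2q/\nu.$$

*Step 4: iteration.* Apply Step 3 successively for $j=1,\dots,J$, and let $\nu_j$ be the resulting efficiency. At stage $j$ choose

$$\mu_j=\xi\,2^{-j}\nu_{j-1},\qquad q=\lfloor\mu_j/2\rfloor.$$

Then $\nu_j\ge\nu_{j-1}\mu_j/6$, so $\mu_{j+1}\ge\mu_j^2/12$. Since $\mu_1/12=\xi n_0/24\ge1$, every stage has $q\ge1$, and

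$$\xi\nu_J=2^{J+1}\mu_{J+1}\ge24\cdot2^J(\xi n_0/24)^{2^J}.$$

Each normal now has the form $(v,w^{(1)},\dots,w^{(J)})$, and the corresponding step is

$$\Big(-\frac v{n_0}-\sum_{j}w^{(j)}y^{(j)}\mathbf a,\ y^{(1)},\dots,y^{(J)}\Big).$$

Here $\|v\|=\sqrt{n_0}$, $|w^{(j)}|\le1$ and $|y^{(j)}|\le\xi2^{-j}$.

Finally, multiply the $j$th added coordinate of every point by $2^{j/2}$, and that of every normal by $2^{-j/2}$. This preserves (14). Since $\sum_j2^{-j}\le1$, the normals now have norm at most $\sqrt{n_0+1}$, and the steps have norm at most $n_0^{-1/2}+\sqrt2\,\xi$. The points have norm at most $2^{1+J/2}Z$, which completes the proof. ∎
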